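# A Short Proof of the Bounds for Private and Robust Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng, He and Zhou (2026) bound the suboptimality of four alignment algorithms whose preference labels are privatized and possibly corrupted. We give a short, self-contained proof of all four bounds and of their two uniform convergence lemmas. One exponential supermartingale handles the log loss, the square loss and the exploration bonus. The offline bounds then follow by completing a square. The online bounds follow from the fact that a linear function on a cube is maximized at a vertex. The only outside tools are Hoeffding's lemma and Ville's inequality. The resulting bounds are slightly stronger, and the argument extends to the log loss under corruption, a case they left open.

## 1. Introduction

Preference labels used to align a language model may be randomized for privacy, and they may also be tampered with. Weng, He and Zhou (2026), henceforth WHZ, quantify both effects. Their main result consists of four guarantees (their Theorems 4.4, 4.9, 5.2 and 5.4), one for each combination of log or square loss with offline or online data. In the notation of Section 2, with probability at least $1-\delta$,

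$$
J(\pi^\star)-J(\hat\pi)\lesssim e^{2R}\,\frac VR\,\sqrt{\mathcal C^{\pi^\star}}\left(c\sqrt{\frac{\log(|\Pi|/\delta)}{n}}+b\right)\quad\text{(offline)},\tag{1}
$$

$$
J_\beta(\pi^\star_\beta)-J_\beta(\hat\pi)\lesssim (V+R)e^{2R}\log (T)\sqrt{C_{\rm cov}}\left(c\sqrt{\frac{\log(|\Pi|T/\delta)}{T}}+b\right)\quad\text{(online)}.\tag{2}
$$

Here $c$ is the cost of privacy. The log loss is analyzed without corruption, so $b=0$. For the square loss with corruption level $\alpha$, we have $b=\alpha$ if corruption precedes privatization and $b=c\alpha$ if it follows.

The proofs in WHZ are reductions to several earlier analyses. We ask how much of that machinery is needed.

On the statistical side, they import a Hellinger bound for maximum likelihood, a bound for misspecified least squares, and a deviation bound for the exploration bonus.

> **Q1.** Can one concentration argument replace these three?

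**Contribution 1.** Both losses satisfy the same inequality for a single binary label, and the bonus fits in the same exponent. This gives one uniform convergence lemma (Lemma 3.1), which contains both of WHZ's.

Offline, they invoke the analysis of Huang et al. (2024). It shows that the learned policy solves a regularized problem for its own implicit reward, and then transfers a clipped estimation error to other policies by a change of measure.

> **Q2.** Can the offline gap be bounded directly?

**Contribution 2.** We write the gap as one expectation under the reference policy and complete a square inside it (Theorem 4.2).

Online, they follow Xie et al. (2024), who pass through a sequential extrapolation coefficient. The bound on that coefficient, due to Xie et al. (2022), uses a burn-in time for each state and an elliptic potential lemma.

> **Q3.** Does the online bound need a potential argument?

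**Contribution 3.** It does not. The quantity to be bounded is linear in the visitation probabilities. We may therefore take each probability to be zero or maximal, and then only count visits (Lemma 4.3 and Theorem 4.4).

Table 1 compares the two routes. Appendices B and C contain the entire proof, which uses no result from the alignment or reinforcement learning literature.

*Table 1. Ingredients of the two proofs. Both also use the reward–policy identity and a lower bound on the slope of the sigmoid (Lemma 4.1).*

| Step | WHZ and the results they invoke | This paper |
|---|---|---|
| Estimation | Three concentration results | One supermartingale |
| Offline | Optimality for the implicit reward, comparison of divergences, change of measure with clipping | Completing a square |
| Online | Extrapolation coefficient, burn-in times, elliptic potential | Counting at a vertex of a cube |

## 2. Preliminaries

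### 2.1 Offline and Online Alignment

A prompt $s$ is drawn from $\rho$. A policy $\pi$ gives a conditional law $\pi(\tau)=\pi(\tau\mid s)$ on responses, and each response includes its prompt. We use notation for countable spaces; with densities, sums become integrals. We discard responses that the reference policy $\pi_{\rm ref}$ never produces, and write $w_\pi=\pi/\pi_{\rm ref}$.

Let $\nu_\pi$ be the law of the pair $x=(\tau,\tau')$ obtained by drawing $s\sim\rho$ and then, independently, $\tau\sim\pi(\cdot\mid s)$ and $\tau'\sim\pi_{\rm ref}(\cdot\mid s)$. Expectation under $\nu_\pi$ is written $\mathbb E_\pi$, or $\mathbb E_{\rm ref}$ when $\pi=\pi_{\rm ref}$.

The unknown reward $r$ takes values in $[0,R]$. With $\sigma(y)=1/(1+e^{-y})$, the clean label of $x$ is $1$ with the Bradley–Terry probability

$$p_\star(x)=\sigma(h_\star(x)),\qquad h_\star(x)=r(\tau)-r(\tau'),$$

and is $-1$ otherwise. Fix $\beta>0$ and a finite policy class $\Pi$.

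**Offline setting.** The pairs $x_1,\dots,x_n$ are i.i.d. from $\nu_{\pi_{\rm ref}}$, and the objective is $J(\pi)=\mathbb E_\pi r(\tau)$. The concentrability of $\pi$ is $\mathcal C^\pi=\mathbb E_{\rm ref}\,w_\pi(\tau)^2$. The policy $\pi_\beta^\star$ maximizes

$$J(\pi)-\beta\,\mathbb E_{\rm ref}\big[\tfrac12(w_\pi-1)^2+w_\pi\log w_\pi\big].$$

The link function is $\psi(w)=w+\log w$.

**Online setting.** The learner chooses a policy in each of $T$ rounds. The objective is $J_\beta(\pi)=\mathbb E_\pi[r(\tau)-\beta\log w_\pi(\tau)]$, with maximizer $\pi^\star_\beta$. The link function is $\psi(w)=\log w$. With $d^\pi(\tau)=\rho(s)\pi(\tau\mid s)$, the coverability is

$$C_{\rm cov}=\inf_\mu\ \sup_{\tau,\ \pi\in\Pi}\frac{d^\pi(\tau)}{\mu(\tau)}\ \ge 1,$$

where $\mu$ ranges over probability distributions.

In both settings, define the implicit reward difference and its error by

$$h_\pi(x)=\beta\psi(w_\pi(\tau))-\beta\psi(w_\pi(\tau')),\qquad \Delta_\pi=h_\pi-h_\star .$$

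The predicted preference is $p_\pi=\sigma(h_\pi)$ online. Offline it is $p_\pi=\sigma(\operatorname{clip}_{2R}h_\pi)$, where $\operatorname{clip}_{2R}$ projects onto $[-2R,2R]$. The assumptions are those of WHZ, with $R=R_{\max}$ and $V=V_{\max}$.

**Assumption 2.1.** The class $\Pi$ contains $\pi_\beta^\star$. Offline, $V\ge R$ and $|h_\pi|\le V$ for all $\pi\in\Pi$. Online, $|\beta\log w_\pi|\le V$ for all $\pi\in\Pi$.

In either case, $|\Delta_\pi|\le 2V+R$.

### 2.2 Privacy and Robustness in Alignment

Randomized response with parameter $\epsilon$ flips a label with probability $1/(1+e^\epsilon)$. It turns a label probability $p$ into

$$\tilde p=\frac12+\frac{p-1/2}{c},\qquad c=\frac{e^\epsilon+1}{e^\epsilon-1}\ge1 .$$

Huber corruption replaces the label, with probability $\alpha$, by a draw from an arbitrary law. We allow that law to depend on the current pair and on the past. Corruption comes before randomized response in the setting CTL, and after it in the setting LTC.

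Let $z_t\in\{-1,1\}$ be the observed label and $\mathcal F_t$ the history through sample $t$. Corruption moves a probability by at most $\alpha$, and randomized response divides differences of probabilities by $c$. Hence

$$
\big|\mathbb P(z_t=1\mid\mathcal F_{t-1},x_t)-\tilde p_\star(x_t)\big|\le\frac bc,\qquad
b=\begin{cases}0&\text{without corruption},\\ \alpha&\text{under CTL},\\ c\alpha&\text{under LTC}.\end{cases}\tag{3}
$$

We use nothing else about the labels.

## 3. Uniform Convergence: Both Losses at Once

For $q\in[0,1]$, put $q(1)=q$ and $q(-1)=1-q$, and define

$$\ell_{\log}(q,z)=-\tfrac12\log q(z),\qquad \ell_{\rm sq}(q,z)=(1-q(z))^2 .$$

These are rescalings of the losses of WHZ. Their private log loss is $2\ell_{\log}(\tilde p,z)$, and their square loss is $(2p-1-cz)^2=4c^2\ell_{\rm sq}(\tilde p,z)$.

Until Appendix D, $\ell$ denotes either $\ell_{\rm sq}$ with any $b$, or $\ell_{\log}$ with $b=0$.

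**Lemma 3.1.** Let $\{p_\theta\}_{\theta\in\Theta}$ be a finite family of functions $\mathcal X\to[0,1]$ containing $p_\star=p_{\theta^\star}$. Let $(x_t,z_t)$ be an adapted sequence satisfying (3), and put $L_t(\theta)=\sum_{i\le t}\ell(\tilde p_\theta(x_i),z_i)$. Fix functions $f_\theta:\mathcal X\to[-A,A]$ with $A\le1$. With probability at least $1-\delta$, for all $t$ and $\theta$,

$$
\begin{aligned}
&\sum_{i\le t}\mathbb E\left[\frac{(p_\theta-p_\star)^2(x_i)}{8c^2}+f_\theta(x_i)\,\middle|\,\mathcal F_{i-1}\right]\\
&\qquad\le L_t(\theta)-L_t(\theta^\star)+\sum_{i\le t}f_\theta(x_i)+\log\frac{|\Theta|}{\delta}+t\left(\frac{4b^2}{c^2}+2A^2\right).
\end{aligned}
$$

The proof is in Appendix B. The function $f_\theta$ will be zero offline and the exploration bonus online.

**Implications.** Take $f_\theta=0$ and $A=0$, and let $D_t$ be the excess empirical loss in WHZ's scaling.

- For the log loss, the cumulative squared total variation error is at most $4c^2D_t+8c^2\log(|\Theta|/\delta)$.
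- For the square loss, the cumulative squared error of the regression function $2p_\theta-1$ is at most $8D_t+32c^2\log(|\Theta|/\delta)+128\,tb^2$.

These are their Lemmas 3.1 and 3.3 with explicit constants.

## 4. Private and Robust Alignment

We apply Lemma 3.1 with $\Theta=\Pi$. Set

$$
\mathrm{err}_n=\sqrt{\frac{c^2\log(|\Pi|/\delta)}{n}+4b^2},\qquad K=\frac{4e^{R+m}(2V+R)}{m},\qquad m=\min\{1,R\}.
$$

Note that $\mathrm{err}_n\le c\sqrt{\log(|\Pi|/\delta)/n}+2b$ and $K\ge4(2V+R)$. The next lemma collects two familiar facts, proved in Appendix C.1.

**Lemma 4.1.** Under Assumption 2.1, in either setting:

1. The function $r-\beta\psi(w_{\pi_\beta^\star})$ depends only on the prompt. In particular, $p_{\pi^\star_\beta}=p_\star$.
2. Every $\pi\in\Pi$ satisfies $|\Delta_\pi|\le K\,|p_\pi-p_\star|$ pointwise.

### 4.1 Offline Setting

**Algorithm 1.** Output $\hat\pi\in\arg\min_{\pi\in\Pi}L_n(\pi)$.

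With $\ell_{\log}$ this is WHZ's Priv$\chi$PO. With $\ell_{\rm sq}$ it is Square$\chi$PO (Zhou et al., 2025).

**Theorem 4.2.** Under Assumption 2.1, with probability at least $1-\delta$, the output of Algorithm 1 satisfies, for every comparator $\pi^\star$,

$$J(\pi^\star)-J(\hat\pi)\le\beta\,(\mathcal C^{\pi^\star}-1)+\frac{2K^2\mathrm{err}_n^2}{\beta}.$$

If $\beta=K\,\mathrm{err}_n/\sqrt{\mathcal C^{\pi^\star}}$, the right side is at most $3K\sqrt{\mathcal C^{\pi^\star}}\,\mathrm{err}_n$.

The proof is in Appendix C.2.

**Comparison with WHZ.** Since $V\ge R$ and $e^m/m\le e^R/R$, we have $K\le12e^{2R}V/R$. This gives (1), that is, their Theorems 4.4 and 5.2. For $R\ge1$, their factor $e^{2R}V/R$ improves to $e^RV$.

### 4.2 Online Setting

**Algorithm 2.** Set $\pi_0=\pi_{\rm ref}$. For $t=1,\dots,T$, draw $x_t=(\tau_t,\tau_t')\sim\nu_{\pi_{t-1}}$, observe $z_t$, and choose

$$\pi_t\in\arg\min_{\pi\in\Pi}\Big\{L_t(\pi)+\gamma\sum_{i\le t}\log\pi(\tau_i')\Big\}.$$

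Output the policy $\hat\pi$ with the largest $J_\beta$ among $\pi_0,\dots,\pi_T$.

With $\ell_{\log}$ this is WHZ's PrivXPO, with optimism parameter $2c^2\gamma$. With $\ell_{\rm sq}$ it is their SquareXPO, with parameter $4c^2\gamma$. Their printed SquareXPO update has a minus sign before the square loss, which would reward a poor fit. We read it as a plus sign, as their use of their Lemma 3.3 requires.

Coverability enters only through the following deterministic lemma, proved in Appendix C.3. Let $H_T=\sum_{k=1}^T1/k$.

**Lemma 4.3.** For any $\pi_1,\dots,\pi_T\in\Pi$ and any bounded functions $g_1,\dots,g_T$ of the pair $x$,

$$\sum_{t=1}^T\Big(2\,\mathbb E_{\pi_t}g_t-\sum_{i=1}^t\mathbb E_{\pi_i}g_t^2\Big)\le C_{\rm cov}H_T .$$

Equality holds when $\Pi$ is a singleton and $g_t=1/t$.

**Theorem 4.4.** Let $\beta>0$ and $T\ge1$, and suppose Assumption 2.1 holds. Take

$$\gamma=\frac{3\beta\,\mathrm{err}_T}{8c^2K\sqrt{C_{\rm cov}H_T}}.$$

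With probability at least $1-\delta$, the output of Algorithm 2 satisfies

$$J_\beta(\pi_\beta^\star)-J_\beta(\hat\pi)\le9K\sqrt{C_{\rm cov}H_T}\;\mathrm{err}_T .$$

The proof is in Appendix C.4.

**Comparison with WHZ.** Bound (2) presupposes $T\ge2$, since it contains the factor $\log T$. It also presupposes $R\ge1$, a hypothesis of the sigmoid lemma in its proof. Appendix D shows that some such normalization is necessary. Under these conditions,

$$K\le8(V+R)e^{R+1}\le 8(V+R)e^{2R},\qquad \sqrt{H_T}\le2\log T .$$

This gives (2), that is, their Theorems 4.9 and 5.4. It also improves $e^{2R}$ to $e^R$, improves $\log T$ to $\sqrt{\log T}$, and removes $T$ from $\log(|\Pi|T/\delta)$.

**Remark 4.5.** As in WHZ, the tuned values of $\beta$ offline and $\gamma$ online depend on the corruption level and on the relevant coverage coefficient.

## 5. Conclusion

The four guarantees of WHZ follow from one supermartingale and two pointwise arguments. Privacy and corruption affect only a calculation about a single binary label. Setting $c=1$ and $b=0$ gives equally short analyses of the noiseless algorithms $\chi$PO and XPO under concentrability and coverability.

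## A. Detailed Related Work

**Private and robust alignment.** Bounds (1) and (2) are due to WHZ. So is the observation that corruption can be treated as a small bias in the conditional mean, which we use in (3). Zhou et al. (2025) introduced Square$\chi$PO and proved a bound with $\sqrt b$ in place of $b$.

**Exponential moments.** The method behind Lemma 3.1 is classical. See Zhang (2006) for the log loss and Russo and Van Roy (2014) for the square loss. Placing an optimism term in the same exponent as the loss comes from Feel-Good Thompson Sampling (Zhang, 2022). Li et al. (2026) give a high-probability analysis of that method.

**Offline alignment.** Huang et al. (2024) introduced $\chi$PO and proved its single-policy guarantee. Lemma 4.1(1) is the reparameterization used by Rafailov et al. (2023) and Huang et al. Lemma 4.1(2) is a variant of a sigmoid inequality of Rosset et al. (2024), arranged to absorb the clipping. Zhao et al. (2025) show that a strongly convex regularizer makes the regularized gap quadratic in the reward error, without a coverage condition. Our completed square uses the same curvature, applied directly to the unregularized gap.

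**Online alignment.** Xie et al. (2024) introduced XPO and the split of the gap into an optimism term and an error term, which we use in (7). Coverability and its expression as $\sum_\tau\sup_\pi d^\pi(\tau)$ are due to Xie et al. (2022). Chen et al. (2025) state a general form of their potential bound and also supply the least-squares result that WHZ invoke. The linear-minus-quadratic form of Lemma 4.3 is that of the decoupling coefficient (Dann et al., 2021), and summing reciprocal visit counts is standard for bandits. We are not aware of an earlier reduction of the coverability bound to that count by linearity.

## B. Proofs for Section 3

We use two textbook results.

- **Hoeffding's lemma (1963).** If $Y\in[0,1]$, then $\mathbb E e^{a(Y-\mathbb EY)}\le e^{a^2/8}$ for all real $a$.
- **Ville's inequality (1939).** If $(M_t)$ is a nonnegative supermartingale with $M_0=1$, then $\mathbb P(\sup_tM_t\ge a)\le1/a$ for all $a>0$.

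*Proof of Lemma 3.1.* Fix $\theta$ and $i$. Write $q=\tilde p_\theta(x_i)$ and $q_\star=\tilde p_\star(x_i)$, and put

$$u_i=q-q_\star=\frac{(p_\theta-p_\star)(x_i)}c,\qquad X_i=\ell(q,z_i)-\ell(q_\star,z_i).$$

We first show that both losses satisfy

$$\mathbb E[e^{-X_i}\mid\mathcal F_{i-1},x_i]\le\exp\left(-\frac{u_i^2}4+\frac{4b^2}{c^2}\right).\tag{4}$$

For the log loss, $b=0$, so the left side equals $B:=\sqrt{qq_\star}+\sqrt{(1-q)(1-q_\star)}$. By Cauchy–Schwarz,

$$B^2\le(q+1-q_\star)(q_\star+1-q)=1-u_i^2\le e^{-u_i^2},$$

which gives (4).

For the square loss, $X_i=u_i^2-2u_i(\mathbf 1\{z_i=1\}-q_\star)$. By Hoeffding's lemma and (3), the left side of (4) is at most $\exp(-u_i^2/2+2|u_i|b/c)$. Since $2|u_i|b/c\le u_i^2/4+4b^2/c^2$, we again get (4).

Next we average over $x_i$. Put $f_i=f_\theta(x_i)$ and $Y=u_i^2/4+f_i$. Then $Y\ge-1$, and $Y^2\le u_i^2/8+2A^2$ because $|u_i|\le1$. Hence

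$$e^{-Y}\le1-Y+Y^2\le1-(u_i^2/8+f_i)+2A^2 .$$

Together with (4) and $1+y\le e^y$, this gives $\mathbb E[e^{-X_i-f_i}\mid\mathcal F_{i-1}]\le e^{-a_i}$, where

$$a_i=\mathbb E[u_i^2/8+f_i\mid\mathcal F_{i-1}]-4b^2/c^2-2A^2 .$$

Thus $M_t=\exp\sum_{i\le t}(a_i-X_i-f_i)$ is a nonnegative supermartingale with $M_0=1$. By Ville's inequality and a union bound over $\theta$, with probability at least $1-\delta$ we have $\log M_t\le\log(|\Theta|/\delta)$ for all $t$ and $\theta$. This is the claim. ∎

## C. Proofs for Section 4

### C.1 Proof of Lemma 4.1

(1) For a fixed prompt $s$, the regularized objective is the $\pi_{\rm ref}$-mean of $wr-\beta F(w)$. Here $F$ is strictly convex and $F'-\psi$ is constant. The link $\psi$ is a continuous increasing bijection from $(0,\infty)$ to $\mathbb R$, and $r$ is bounded. So there is a number $Z(s)$ for which $w=\psi^{-1}((r-Z(s))/\beta)$ has mean one.

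At this $w$, the derivative $r-\beta F'(w)$ does not depend on the response. By strict concavity, $w$ is the unique maximizer among ratios of mean one. Hence $r-\beta\psi(w_{\pi^\star_\beta})=Z(s)$ and $h_{\pi_\beta^\star}=h_\star$. Clipping does not change $h_\star$, since $|h_\star|\le R$.

(2) Fix $x$, and let $y=h_\star+m\Delta_\pi/(2V+R)$. This point lies between $h_\star$ and $h_\pi$, and $|y|\le R+m\le2R$. It therefore also lies between $h_\star$ and $\operatorname{clip}_{2R}h_\pi$. Since $\sigma'(a)\ge e^{-|a|}/4$ for all real $a$,

$$|p_\pi-p_\star|\ge|\sigma(y)-\sigma(h_\star)|\ge\tfrac14e^{-R-m}\,|y-h_\star|=|\Delta_\pi|/K.\qquad∎$$

### C.2 Proof of Theorem 4.2

Write $\Delta=\Delta_{\hat\pi}$. We have $L_n(\hat\pi)\le L_n(\pi_\beta^\star)$. So Lemma 3.1 with $f=0$, together with Lemma 4.1, shows that with probability at least $1-\delta$,

$$\mathbb E_{\rm ref}\Delta^2\le8K^2\mathrm{err}_n^2.\tag{5}$$

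Fix a comparator with $\mathcal C^{\pi^\star}<\infty$, and put $v=w_{\pi^\star}(\tau)$ and $w=w_{\hat\pi}(\tau)$. Given the prompt, both have mean one under $\pi_{\rm ref}$. Assumption 2.1 then forces $|\psi(w)-\psi(1)|\le V/\beta$, so all expectations below are finite.

The difference between $r(\tau)$ and $\beta\psi(w)-\Delta$ is a function of $\tau'$ alone. Any such function is orthogonal to $v-w$, because $\tau$ and $\tau'$ are independent given the prompt. Therefore

$$J(\pi^\star)-J(\hat\pi)=\mathbb E_{\rm ref}[(v-w)\,r(\tau)]=\mathbb E_{\rm ref}\big[(v-w)(\beta\psi(w)-\Delta)\big].\tag{6}$$

From $\log w\le w-1\le w\log w$ we get

$$(v-w)\psi(w)\le(v-w)w+(v-1)(w-1)=v^2-(v-w)^2+1-v-w .$$

Substituting into (6) and completing the square,

$$
\begin{aligned}
J(\pi^\star)-J(\hat\pi)&\le\beta(\mathcal C^{\pi^\star}-1)-\mathbb E_{\rm ref}\big[\beta(v-w)^2+(v-w)\Delta\big]\\
&\le\beta(\mathcal C^{\pi^\star}-1)+\frac{\mathbb E_{\rm ref}\Delta^2}{4\beta}.
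\end{aligned}
$$

Now apply (5). ∎

### C.3 Proof of Lemma 4.3

Let $N(x)=\max_{\pi\in\Pi}\nu_\pi(x)$. By the definition of coverability,

$$\sum_xN(x)=\sum_\tau\max_{\pi\in\Pi} d^\pi(\tau)\le C_{\rm cov}.$$

Fix $x$ with $N(x)>0$, and put $y_t=\nu_{\pi_t}(x)/N(x)\in[0,1]$. The contribution of $x$ to the left side of the lemma is $N(x)$ times

$$\sum_{t=1}^T\Big(2y_t\,g_t(x)-(y_1+\dots+y_t)\,g_t(x)^2\Big).$$

With the numbers $g_t(x)$ held fixed, this is linear in $y$. Its maximum over $[0,1]^T$ is therefore attained at some $y\in\{0,1\}^T$. For such a $y$, a term with $y_t=0$ is at most zero. The term at the $k$-th index with $y_t=1$ equals $2g_t(x)-k\,g_t(x)^2\le1/k$. The total is at most $H_T$, and summing over $x$ proves the lemma. ∎

### C.4 Proof of Theorem 4.4

Let $\xi_\pi=\beta\log(\pi/\pi_\beta^\star)$, so that $|\xi_\pi|\le2V\le K/4$. By Lemma 4.1(1), $r-\beta\log w_\pi=Z(s)-\xi_\pi$. In particular, $\Delta_\pi(x)=\xi_\pi(\tau)-\xi_\pi(\tau')$. Writing $\xi_t=\xi_{\pi_t}$ and $\Delta_t=\Delta_{\pi_t}$, we obtain

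$$G_t:=J_\beta(\pi^\star_\beta)-J_\beta(\pi_t)=\mathbb E_{\pi_t}\xi_t(\tau)=\mathbb E_{\pi_t}\Delta_t+\mathbb E_{\rm ref}\,\xi_t(\tau').\tag{7}$$

Since $0\le G_t\le K/4$, we may assume $\mathrm{err}_T\le1$. We may also assume $|\Pi|\ge2$, since otherwise $G_1=0$. Then $T\,\mathrm{err}_T^2\ge\log2$.

Put $\lambda=3K\,\mathrm{err}_T/\sqrt{C_{\rm cov}H_T}$, so that $\gamma=\beta\lambda/(8c^2K^2)$. Apply Lemma 3.1 with

$$f_\pi(x)=\frac\gamma\beta\,\xi_\pi(\tau'),\qquad A=\frac{\lambda}{32c^2K}\le1 .$$

The lemma holds for all policies simultaneously, so it applies to $\pi_t$. The choice of $\pi_t$ gives $L_t(\pi_t)-L_t(\pi_\beta^\star)+\sum_{i\le t}f_{\pi_t}(x_i)\le0$. Multiply the conclusion of the lemma by $8c^2K^2$ and use Lemma 4.1(2). With probability at least $1-\delta$, for all $t\le T$,

$$\lambda t\,\mathbb E_{\rm ref}\,\xi_t(\tau')+\sum_{i=0}^{t-1}\mathbb E_{\pi_i}\Delta_t^2\le T\Big(8K^2\mathrm{err}_T^2+\frac{\lambda^2}{64}\Big).$$

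Drop the term $i=0$ and add the term $i=t$, which is at most $K^2/16\le TK^2\mathrm{err}_T^2$. By (7),

$$\lambda t\,G_t\le\Big[\lambda t\,\mathbb E_{\pi_t}\Delta_t-\sum_{i=1}^{t}\mathbb E_{\pi_i}\Delta_t^2\Big]+T\Big(9K^2\mathrm{err}_T^2+\frac{\lambda^2}{64}\Big).$$

Set $g_t=2t\Delta_t/(\lambda T^2)$. Since $t\le T$, the bracket is at most

$$\frac{\lambda^2T^2}{4}\Big(2\,\mathbb E_{\pi_t}g_t-\sum_{i=1}^t\mathbb E_{\pi_i}g_t^2\Big).$$

Sum over $t$, apply Lemma 4.3, and use $\sum_{t\le T}t\ge T^2/2$. This yields

$$\min_{1\le t\le T}G_t\le\lambda\Big(\frac{C_{\rm cov}H_T}{2}+\frac1{32}\Big)+\frac{18K^2\mathrm{err}_T^2}{\lambda}\le9K\sqrt{C_{\rm cov}H_T}\;\mathrm{err}_T .$$

The output $\hat\pi$ is at least as good as every $\pi_t$. ∎

## D. Further Discussions

Nothing in this appendix is needed for the proofs above.

**Log loss under corruption.** At the start of their Section 5, WHZ ask whether the log loss admits guarantees under Huber corruption, given that it is unbounded. Only (4) has to be revisited.

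**Proposition D.1.** Under CTL and LTC, Theorems 4.2 and 4.4 hold for $\ell_{\log}$ with $b$ replaced by $e^{R/2}b$ in the definition of $\mathrm{err}$. Consequently, Priv$\chi$PO and PrivXPO satisfy (1) and (2) under corruption.

*Proof.* Use the notation of Appendix B, and let $S=\sqrt{q(1-q_\star)}-\sqrt{q_\star(1-q)}$. Expanding gives $B^2+S^2=1$. Hence $B\le1-S^2/2$ and $S^2\ge u_i^2$. Also, $q_\star(1-q_\star)\ge p_\star(1-p_\star)\ge e^{-R}/4$.

By (3), the conditional probability of $z_i=1$ is $q_\star+\zeta$ with $|\zeta|\le b/c$. Therefore

$$
\begin{aligned}
\mathbb E[e^{-X_i}\mid\mathcal F_{i-1},x_i]&=B+\frac{\zeta S}{\sqrt{q_\star(1-q_\star)}}\\
&\le1-\frac{S^2}2+\frac{2e^{R/2}b\,|S|}{c}\le1-\frac{u_i^2}4+\frac{4e^Rb^2}{c^2}.
\end{aligned}
$$

This gives (4) with $e^{R/2}b$ in place of $b$, and the rest of the proofs is unchanged. The extra factor fits within (1) and (2): offline $Ke^{R/2}\le24e^{2R}V/R$, and online $Ke^{R/2}\le14(V+R)e^{2R}$ for $R\ge1$. ∎

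**The normalization in (2).** If $R<1$, we may apply Theorem 4.4 with the reward bound $1$ instead. Then $K=4e^2(2V+1)$, so (2) holds whenever $V+R\ge1$.

Some such condition is necessary. Take $d$ equally likely prompts with two responses each, a uniform $\pi_{\rm ref}$, $T=d^2$, and $\beta=V=R$, with no corruption. For each prompt, give reward $R$ to a uniformly random response and $0$ to the other. Let $\Pi$ consist of the $2^d$ possible optimal policies. They assign probabilities $\sigma(\pm1)$, so Assumption 2.1 holds and $C_{\rm cov}\le2$.

For fixed $d$ and $R\to0$, a run of the algorithm is within $o(1)$ in total variation of a run with fair-coin labels. This holds for any $\gamma$ chosen without knowledge of the reward. In the fair-coin run, the iterates are independent of the reward. By Hoeffding's inequality, with probability at least $1-Te^{-d/8}$, each of $\pi_1,\dots,\pi_T$ then favors the wrong response on at least $d/4$ prompts. All of them, and $\pi_{\rm ref}$, have gap $\Omega(R)$. For fixed $\epsilon$ and $\delta$, however, the right side of (2) is $o(R)$ as $d\to\infty$.
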